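# How Many Out-of-Distribution Sets Can In-Distribution Labels Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

In-distribution (ID) labels can improve out-of-distribution (OOD) detection on a given test set, but a deployed representation must serve many OOD sets at once. We ask how many of them the same labels can help. In the spectral model of Du, Sun and Li (2024), with $c$ balanced classes and eigengap ratio $\tau$, we determine the largest possible total reduction in least-squares probing error over a suite of OOD sets, per unit of overlap between the sets. It equals $(c-1)\beta(\tau)$, where $\beta(\tau)$ is the capacity of an interval for the hyperbolic secant kernel. We show that $\beta(\tau)=2/(1+\sqrt{1-1/\tau})$ for $\tau\ge1.06$, and that $\beta(\tau)=\frac1{2\pi}\log\frac1{\tau-1}+O(1)$ as $\tau\to1$. The result follows from a characterization of all gain profiles that labels can produce. For two classes, the characterization reduces to the positivity of one explicit matrix. Our main tool is a symmetrization lemma for Sylvester equations, which also gives a sharp nuclear-norm bound for matrices of low displacement rank.

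## 1. Introduction

A model in deployment meets unfamiliar inputs of many kinds. OOD detectors are therefore evaluated on suites of test sets, all processed by a representation that was trained once. Whether ID labels are worth collecting depends on their effect across the whole suite.

Du, Sun and Li (2024) introduced a model in which this effect can be studied. Representations are leading eigenvectors of an augmentation graph, labels add edges within each class, and the benefit of labels is the resulting drop $\mathcal G$ in linear probing error. Their analysis treats one OOD set at a time. For a suite, the model suggests two conflicting guesses. Labels change the graph by a matrix of rank at most $c$, so perhaps only about $c$ unrelated OOD sets can benefit. Yet even a rank-one change can move every eigenvector, so perhaps the number grows with the embedding dimension $k$. This leads to our question:

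> ***RQ: How many different OOD sets can the same ID labels help, and by how much in total?***

We first show that the best total gains are the partial sums of one list of numbers, which we call the *label spectrum* (Theorem 1). We then determine which lists can occur (Theorem 2) and maximize their sum (Theorem 3). Each additional class contributes a fixed budget $\beta(\tau)$, which no choice of dimension, sample size or label weight can exceed. The budget is close to one for most eigengaps, but it is unbounded. A single binary label can help $m$ unrelated OOD sets by a constant each, and for large $m$ this requires $\tau-1$ to be exponentially small in $m$.

The contributions of this paper are:

- We determine the exact total benefit that $c$ class labels can bring to a suite of OOD sets, and the order of the number of sets that can benefit.
- We characterize the attainable label spectra and realize each by an augmentation graph. For binary labels we give an explicit test (Theorem 4).
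- We prove a symmetrization lemma that describes the singular values of a Sylvester solution jointly. It captures constraints that the Zolotarev bounds of Beckermann and Townsend (2017) miss.

## 2. Problem Setup

Let $(\bar x,y)$ be a natural ID sample with label $y\in\{1,\dots,c\}$, where $c\ge2$. Let $\mathcal T(\cdot|\bar x)$ be its augmentation distribution on a set $\mathcal X_{\rm id}$ of $N$ vertices. Following Du et al. (2024), the unlabeled and labeled edge weights are

$$
A^{(u)}_{xx'}=\mathbb E\,\mathcal T(x|\bar x)\mathcal T(x'|\bar x),\qquad
A^{(l)}_{xx'}=\phi_uA^{(u)}_{xx'}+\phi_l\sum_{i=1}^c q_i(x)q_i(x'). \tag{1}
$$

Here $q_i(x)=\mathbb E[\mathcal T(x|\bar x)\mid y=i]$ and $\phi_u,\phi_l>0$. We call $t=c\phi_l/\phi_u$ the *label weight*. In either case, $D$ is the degree matrix and $\tilde A=D^{-1/2}AD^{-1/2}$. Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the eigenvalues of $\tilde A^{(u)}$.

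**Definition 1 (Instance).** An *instance* consists of these data and a dimension $k<N$ such that the classes are equally likely, all unlabeled degrees are equal, and $\lambda_k>\lambda_{k+1}$. Its *gap* is $\lambda_k/\lambda_{k+1}\in(1,\infty]$.

Du et al. also take equal degrees in their proofs, and their benchmarks have balanced classes.

**Definition 2 (OOD set).** An *OOD set* $\mathcal O$ consists of $M$ new vertices. Each has a nonnegative connection profile $\mathcal T(x|\cdot)$ with $b_x:=N\,\mathbb E\,\mathcal T(x|\bar x)>0$. We assume that each profile is a linear combination of ID profiles:

$$
\mathcal T(x|\cdot)=b_x\sum_{x'\in\mathcal X_{\rm id}}\Gamma_{xx'}\,\mathcal T(x'|\cdot). \tag{2}
$$

We take the rows of $\Gamma$ to have least norm. The OOD-ID matrices $A^{(u)}_{\rm OI}$ and $A^{(l)}_{\rm OI}$ are given by (1).

The coefficients in (2) may have any sign and size. The assumption therefore holds automatically when there are finitely many natural samples and their augmentation distributions are linearly independent.

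## 3. Analysis Framework

**Overview of rationale.** Listing one OOD set many times multiplies its gain, so a total gain is meaningful only after accounting for redundancy. We attach to each OOD set a vector recording what the unlabeled probe misses, and measure redundancy by the overlap of these vectors.

### 3.1 Representations and Probing Error

Let $V_k,\Sigma_k$ contain the top $k$ eigenvectors and eigenvalues of $\tilde A$, with any tie in the labeled case broken arbitrarily. The representations are

$$
Z=D^{-1/2}V_k\Sigma_k^{1/2},\qquad Z_{\rm ood}=D_{\rm ood}^{-1/2}\tilde A_{\rm OI}V_k\Sigma_k^{-1/2}.
$$

We take $D_{\rm ood}={\rm diag}(A_{\rm OI}\mathbf 1)$ and $\tilde A_{\rm OI}=D_{\rm ood}^{-1/2}A_{\rm OI}D^{-1/2}$. With this normalization, a copy of an ID vertex receives that vertex's representation (Bengio et al., 2003).

Stack $Z$ and $Z_{\rm ood}$ into $Z_{\rm all}$, and let $\mathbf y$ hold the one-hot ID/OOD labels. As in Du et al., we evaluate

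$$
\overline R=\frac2{N+M}\min_\theta\|\mathbf y-Z_{\rm all}\theta\|_F^2,\qquad
\mathcal G(\mathcal O)=\overline R^{(u)}-\overline R^{(l)}.
$$

Each OOD set gets its own probe.

### 3.2 Label Spectrum and Overlap

Write $P=V_kV_k^\top$, $\Delta=P^{(l)}-P^{(u)}$ and $J=\mathbf 1\mathbf 1^\top/N$.

**Definition 3 (Label spectrum).** The *label spectrum* is the list $1\ge\sigma_1\ge\dots\ge\sigma_n>0$ of positive eigenvalues of $\Delta$. We set $\sigma_i=0$ for $i>n$.

These are the nonzero singular values of $(I-P^{(u)})P^{(l)}$, that is, the nonzero sines of the principal angles between the two feature spaces (Davis and Kahan, 1970).

**Definition 4 (Residual and overlap).** Let $a\in\mathbb R^M$ list the errors, $1$ minus the OOD score, that the optimal unlabeled probe makes on the points of $\mathcal O$. The *residual* of $\mathcal O$ is

$$
r=\frac{2}{\sqrt{N+M}}(I-J)\Gamma^\top a .
$$

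The *overlap* $\Omega$ of a suite $\mathcal O_1,\dots,\mathcal O_m$ is the largest eigenvalue of the Gram matrix of its residuals.

The overlap does not depend on the ID labels. It is at most one when the residuals are orthogonal and have norm at most one, and it doubles when the suite is duplicated.

**Lemma 1.** *Every OOD set satisfies $\mathcal G(\mathcal O)\le r^\top\Delta r$ and $\|r\|\le\|\Gamma\|$.*

## 4. Theoretical Results

We relate the label spectrum to total gains (Section 4.1), characterize it (Section 4.2), and derive the exact budget (Section 4.3). Proofs are in Appendices B and C.

### 4.1 From Gains to the Label Spectrum

**Theorem 1 (Optimal gain profile).** *Fix an instance and $m\ge1$. The smallest constant $C\ge0$ such that*

$$
\sum_{s=1}^m\mathcal G(\mathcal O_s)\le C\,\Omega
$$

*holds for every suite of $m$ OOD sets is $\sigma_1+\dots+\sigma_m$.*

### 4.2 Which Label Spectra Are Possible?

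For $\tau>1$, put

$$
\kappa(\tau)=\frac{\sqrt\tau+1}{\sqrt\tau-1},\qquad \ell(\tau)=\tfrac12\log\kappa(\tau)=\operatorname{artanh}\tau^{-1/2}.
$$

A *sech matrix of order $\nu$* is a matrix of any size of the form

$$
K_{ij}=\frac{\langle u_i,u_j\rangle}{\cosh(\xi_i-\xi_j)},\qquad u_i\in\mathbb R^\nu,\quad \xi_i\in\mathbb R.
$$

We call the $\xi_i$ its *nodes*. Such matrices are positive semidefinite (Appendix C.4).

**Theorem 2 (Characterization of label spectra).** *Let $c\ge2$ and $\tau>1$.*

*(a) The label spectrum of a $c$-class instance with gap at least $\tau$ is the list of nonzero eigenvalues of a sech matrix of order $c-1$ with nodes in $[0,\ell(\tau)]$.*

*(b) Conversely, let $K$ be a sech matrix of order $c-1$ with $\|K\|\le1$ and nodes in $(0,\ell(\tau))$. Its nonzero eigenvalues form the label spectrum of a $c$-class instance with gap greater than $\tau$ and a unique labeled top-$k$ eigenspace. The label weight can be any $t$ with $\max_i\xi_i\le\ell(\tau)-\ell(1+t)$.*

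Nodes can be translated and $\ell$ is strictly decreasing. Hence the lists in (b) are *exactly* the label spectra of instances with gap greater than $\tau$. For two classes, the nodes and vectors can be eliminated.

### 4.3 The Exact Label Budget

Define

$$
\operatorname{cap}(L)=\Big(\min_\mu\iint\frac{d\mu(\xi)\,d\mu(\xi')}{\cosh(\xi-\xi')}\Big)^{-1},\qquad \beta(\tau)=\operatorname{cap}(\ell(\tau)),
$$

where $\mu$ ranges over probability measures on $[0,L]$.

> **Theorem 3 (Label budget).** *For every $c$-class instance with gap at least $\tau$, and every suite of any size,*
> $$\sum_s\mathcal G(\mathcal O_s)\le(c-1)\,\beta(\tau)\,\Omega .$$
> *The constant is optimal for every $c\ge2$ and $\tau>1$. Moreover:*
>
> *(i) If $\tau\ge(2+\sqrt5)/4\approx1.059$, then $\displaystyle\beta(\tau)=\frac{2}{1+\sqrt{1-1/\tau}}$.*
>
> *(ii) For all $\tau>1$, we have $\ell(\tau)/\pi\le\beta(\tau)\le\ell(\tau)/\pi+3/2$.*
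>
> *(iii) If the label weight is fixed at $t$, the optimal constant is still at least $(c-1)\big(\ell(\tau)-\ell(1+t)\big)/\pi$.*

The budget gives a direct answer to the counting question.

**Corollary 1 (Number of OOD sets helped).** *Over $c$-class instances with gap at least $\tau$, let $m^*$ be the largest size of a suite with $\Omega\le1$ in which every set has $\mathcal G\ge1/5$. Then*

$$
(c-1)\big\lceil\ell(\tau)/4\big\rceil\le m^*\le5(c-1)\beta(\tau).
$$

*Thus $m^*=\Theta\big(c\,(1+\log\frac{\tau}{\tau-1})\big)$. The lower bound is achieved with pairwise orthogonal residuals.*

Finally, we state the explicit form of Theorem 2 for binary labels.

**Theorem 4 (Binary labels).** *A list $1\ge\sigma_1\ge\dots\ge\sigma_n>0$ is the label spectrum of a two-class instance with gap greater than $\tau$ if and only if the matrix*

$$
\left[\frac{\kappa(\tau)-(-1)^{i+j}}{\sigma_i+\sigma_j}\right]_{i,j=1}^n
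$$

*is positive definite.*

**Interpretation and key insights.**

1. *With a clear eigengap, each additional class is worth about one unit.* Under the assumption $\tau>k$ of Du et al., with $k\ge2$, the budget is at most $(c-1)(1+\frac1{2k})$.
2. *A small eigengap raises the budget only slowly.* Even at $\tau=1+10^{-6}$, each additional class is worth less than four units (Table 1).
3. *The label weight does not affect the leading term.* For every fixed $t>0$, the budget is $\frac{c-1}{2\pi}\log\frac1{\tau-1}+O_t(c)$ as $\tau\to1$.

| $\tau$ | $512$ | $2$ | $25/16$ | $1.1$ | $1+10^{-3}$ | $1+10^{-6}$ |
|---|---|---|---|---|---|---|
| $\beta(\tau)$ | $1.0005$ | $1.172$ | $1.25$ | $1.537$ | $\le2.83$ | $\le3.92$ |

*Table 1. Budget per additional class, computed from Theorem 3.*

**Remark 1 (A matrix inequality).** Suppose that $I\preceq H_1,H_2\preceq\kappa I$ and ${\rm rank}(H_1X+XH_2)\le\nu$. Lemmas 2 and 4 give the nuclear-norm bound

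$$
\|X\|_*\le\nu\operatorname{cap}(\tfrac12\log\kappa)\,\|X\|.
$$

Equality holds for the extremal sech matrix of Lemma 4, with $H_1=H_2={\rm diag}(e^{2\xi_i})$.

## 5. Verification on an Illustrative Example

We check the budget by hand for $c=2$ and $\tau=25/16$, where $\kappa=9$ and $\beta=5/4$. Let

$$
A={\rm diag}(40,\,25-\varepsilon,\,16,\,\varepsilon),\qquad B=A+s\,qq^\top,\qquad q=(\sqrt{30},0,3,5)^\top .
$$

For large $t$, Lemma 3 turns this pair into a binary instance with $k=3$, the extra feature being the constant vector. Let $s\to\infty$ and then $\varepsilon\to0$, so that the gap tends to $25/16$.

On coordinates $1,3,4$, one eigenvector of $B$ aligns with $q$. The other two tend to eigenvectors of the compression of $A$ to $q^\perp$, whose eigenvalues are $25$ and $10$. The eigenvector for $10$ is $v=(1/\sqrt{30},0,\frac12,-\frac12)^\top$, since $q^\top v=0$ and $Av=10v+q$.

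The labeled features therefore span $\{e_2,v\}^\perp$, while the unlabeled features span $\{e_1,e_2\}$. The sines of the principal angles are $1$ and $|v_1|/\|v\|=1/4$. One binary label thus helps in two directions, with total $5/4$. This also matches Theorem 4, which for $n=2$ and $\kappa=9$ reads $\sigma_2<\sigma_1/4$.

## 6. Related Work

**Labels in OOD detection.** Du et al. (2024) state a lower bound on $\mathcal G$ for a single OOD set. Their derivation linearizes in $\phi_l$, drops degree factors, and assumes that each $q_i$ lies in the unlabeled top-$k$ eigenspace. In our balanced and fully normalized setting, that assumption forces $\Delta=0$ and $\mathcal G=0$, so we neither make it nor use their bound. Yang, Yu and Desell (2025) prove that unlabeled detectors fail when the learning objective is independent of the labels. Li et al. (2025) describe limitations of supervised detectors. These works do not bound the benefit of labels across a suite.

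**Spectral representation learning.** The augmentation graph is due to HaoChen et al. (2021). The view of labels as a low-rank perturbation of it comes from Sun, Shi and Li (2023).

**Eigenspace perturbation and displacement rank.** The Sylvester equation for principal angles goes back to Davis and Kahan (1970), whose bounds depend on the size of the perturbation. The closest size-free result is Theorem 2.1 of Beckermann and Townsend (2017); see also Beckermann et al. (2021) and Fasi and Hashemi (2026). Applied to our equation (5), it gives $\sigma_{i+j(c-1)}\le Z_j\sigma_i$, where $Z_j>0$ is the $j$-th Zolotarev number of $[-\kappa,-1]$ and $[1,\kappa]$. We use the same Möbius reduction as they do.

Those inequalities determine neither the attainable spectra nor the budget. For $c=2$ and $\kappa=9$ we have $Z_1=1/4$. The list $(1,\frac14,\varepsilon)$ satisfies all of the inequalities for small $\varepsilon>0$, but Theorem 3 excludes it.

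**Inverse spectral problems.** Uebersohn (2014) relates differences of spectral projections under finite-rank perturbations to block Hankel operators. Pushnitski and Treil (2025) solve an inverse problem for weighted Cauchy matrices, which are our sech matrices of order one. They exploit the symmetric roles of the two matrices in a Lyapunov equation, and we use that symmetry too. Our proof of Theorem 4 uses the optimal scaling argument of Bauer (1963). Logarithmic growth under a rank-one perturbation is familiar from Anderson's (1967) orthogonality catastrophe. To our knowledge, the symmetrization lemma, the characterization at a prescribed gap, and the exact budget are new.

## 7. Conclusion

We determined the total benefit that ID labels can bring to a suite of OOD sets in the spectral model, and characterized how that benefit can be distributed. The results concern balanced classes and the least-squares error $\overline R$; we make no claim about AUROC or trained networks. Our extremal graphs use strong augmentations, so it remains to be measured how much of the budget real data uses. Finding a test as explicit as Theorem 4 for $c\ge3$ is also open.

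---

# Appendix

## A. Notations and Basic Identities

All matrices are real. We write $\|\cdot\|$ for the Euclidean or operator norm, and $n_+(G)$ for the number of positive eigenvalues of a symmetric matrix $G$. For an instance we set $\nu=c-1$. When $\tau$ is fixed, $\kappa=\kappa(\tau)$ and $\ell=\ell(\tau)$.

The unlabeled degree of $x$ is $\mathbb E\,\mathcal T(x|\bar x)$. These degrees are equal and sum to one, so each is $1/N$. Class balance gives $\sum_iq_i=(c/N)\mathbf 1$. Every labeled degree is therefore $\phi_u(1+t)/N$, and

$$
\tilde A^{(u)}=NA^{(u)},\qquad (1+t)\tilde A^{(l)}=\tilde A^{(u)}+\frac{tN}{c}\sum_iq_iq_i^\top. \tag{3}
$$

In particular, the top $k$ eigenvalues are positive in both cases.

The largest eigenvalue of either normalized matrix is $1$, and its multiplicity is the number of connected components. The unlabeled graph has at most $k$ components because $\lambda_{k+1}<1$. Adding edges cannot increase that number. Hence $P^{(u)}\mathbf 1=P^{(l)}\mathbf 1=\mathbf 1$.

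Finally, taking expectations in (2) gives $\Gamma\mathbf 1=\mathbf 1$.

## B. Proofs of Main Theorems

### B.1 Proof of Theorem 1

**Step 1: upper bound.** Let $\Pi$ project onto the span of the residuals, and let $\Delta_+$ be the positive part of $\Delta$. Then $\sum_sr_sr_s^\top\preceq\Omega\Pi$ and ${\rm rank}\,\Pi\le m$. Lemma 1 and Ky Fan's maximum principle give

$$
\sum_s\mathcal G(\mathcal O_s)\le\sum_sr_s^\top\Delta_+r_s\le\Omega\operatorname{Tr}(\Delta_+\Pi)\le\Omega\sum_{i\le m}\sigma_i.
$$

**Step 2: sharpness.** Choose orthonormal vectors $e_s$ with $\Delta e_s=\sigma_se_s$ for $s\le\min(m,n)$. They are orthogonal to $\mathbf 1$, since $\Delta\mathbf 1=0$. Let $\mathcal O_s$ consist of $M=N$ points, each with coefficient vector

$$
\gamma_s=N^{-1}\mathbf 1+\alpha N^{-1/2}e_s .
$$

For small $\alpha>0$, the resulting profile is nonnegative.

The vector $\gamma_s$ is the least-norm choice in (2). Indeed, any $z$ with $\sum_xz_x\mathcal T(x|\cdot)=0$ lies in the kernel of both adjacency matrices. It is therefore orthogonal to ${\rm ran}\,P^{(u)}+{\rm ran}\,P^{(l)}$, which contains $\gamma_s$.

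In either case, put $p=\|Pe_s\|^2\in[0,1]$. Then $\Gamma P\Gamma^\top=(1+\alpha^2p)J$. Formula (6) below gives $a=\mathbf 1/(2+\alpha^2p)$ and $\overline R=2/(2+\alpha^2p)$. Since $p^{(l)}-p^{(u)}=\sigma_s$,

$$
\mathcal G(\mathcal O_s)\ge\frac{2\alpha^2\sigma_s}{(2+\alpha^2)^2},\qquad
r_s=\frac{\sqrt2\,\alpha}{2+\alpha^2p^{(u)}}\,e_s,\qquad \Omega\le\frac{\alpha^2}{2}. \tag{4}
$$

If $m>n$, fill the suite with sets having $\gamma=\mathbf 1/N$, whose gains and residuals vanish. Letting $\alpha\to0$ proves the claim. ∎

### B.2 Proof of Theorem 2

**Step 1: necessity.** The empty spectrum corresponds to $K=0$, so assume $n\ge1$. Put

$$
A=\frac{\tau}{\lambda_k}\tilde A^{(u)},\qquad B=\frac{\tau}{\lambda_k}(1+t)\tilde A^{(l)}.
$$

Let $V_-,\Lambda_-$ hold the bottom $N-k$ eigenpairs of $A$. Let $V_+,\Lambda_+$ hold the chosen top $k$ eigenpairs of $B$. Then $0\preceq\Lambda_-\preceq I$. Also $\Lambda_+\succeq\tau I$, because $B\succeq A$ by (3).

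The nonzero singular values of $X=V_-^\top V_+$ form the label spectrum, and

$$
X\Lambda_+-\Lambda_-X=V_-^\top(B-A)V_+. \tag{5}
$$

The $c$ vectors $V_-^\top q_i$ sum to zero, so the right side has rank at most $\nu$.

The map $\psi(z)=\kappa(z-\sqrt\tau)/(z+\sqrt\tau)$ sends $[0,1]$ onto $[-\kappa,-1]$ and $[\tau,\infty)$ onto $[1,\kappa)$. It satisfies

$$
X\psi(\Lambda_+)-\psi(\Lambda_-)X=2\kappa\sqrt\tau\,(\Lambda_-+\sqrt\tau I)^{-1}(X\Lambda_+-\Lambda_-X)(\Lambda_++\sqrt\tau I)^{-1}.
$$

Lemma 2 therefore applies with $H_1=-\psi(\Lambda_-)$ and $H_2=\psi(\Lambda_+)$. This proves (a).

**Step 2: from a sech matrix to two subspaces.** Let $K$ be as in (b), of size $d\times d$. Define

$$
\Lambda_-={\rm diag}\big(\sqrt\tau\tanh(\ell-\xi_i)\big),\qquad \Lambda_+={\rm diag}\big(\sqrt\tau\coth(\ell-\xi_i)\big).
$$

Then $0\prec\Lambda_-\prec I$ and $\Lambda_+\succ\tau I$. Moreover,

$$
(K\Lambda_+-\Lambda_-K)_{ij}=\frac{\sqrt\tau\,\langle u_i,u_j\rangle}{\cosh(\ell-\xi_i)\sinh(\ell-\xi_j)},
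$$

so $K\Lambda_+-\Lambda_-K$ has rank at most $\nu$. In $\mathbb R^{2d}$, put

$$
V_-=\begin{pmatrix}I\\0\end{pmatrix},\qquad V_+=\begin{pmatrix}K\\(I-K^2)^{1/2}\end{pmatrix}.
$$

Both have orthonormal columns, and $V_-^\top V_+=K$.

**Step 3: from the subspaces to a low-rank update.** Define the positive semidefinite matrices

$$
F_-=V_-(\tau I-\Lambda_-)V_-^\top,\qquad F_+=V_+(\Lambda_+-\tau I)V_+^\top,\qquad F=F_-+F_+ .
$$

Then $V_-^\top FV_+=K\Lambda_+-\Lambda_-K$.

Let $\Pi$ project onto ${\rm ran}(F^{1/2}V_-)$. Let $\Pi_0$ project onto the intersection of that space with $\ker(V_+^\top F^{1/2})$. By rank-nullity, $\Pi-\Pi_0$ is a projector whose rank equals ${\rm rank}(V_+^\top FV_-)\le\nu$. Set

$$
A=\tau I-F_-+F^{1/2}(I-\Pi)F^{1/2},\qquad B=\tau I+F_+-F^{1/2}\Pi_0F^{1/2}.
$$

These matrices have three properties:

- $B-A=F^{1/2}(\Pi-\Pi_0)F^{1/2}$ is positive semidefinite of rank at most $\nu$.
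- $AV_-=V_-\Lambda_-$, and $A\succeq\tau I$ on $({\rm ran}\,V_-)^\perp$.
- $BV_+=V_+\Lambda_+$, and $B\preceq\tau I$ on $({\rm ran}\,V_+)^\perp$.

Thus the top-$d$ eigenspace of $A$ is $({\rm ran}\,V_-)^\perp$, with gap greater than $\tau$. The top-$d$ eigenspace of $B$ is unique and equals ${\rm ran}\,V_+$. The sines of their principal angles are the eigenvalues of $K$.

**Step 4: from the update to a graph.** Suppose that $\max_i\xi_i\le\ell-\ell(1+t)$, which holds for all large $t$. Put $h=\sqrt{\tau/(1+t)}$. Then $\Lambda_-\succeq hI$ and $\Lambda_+\preceq(1+t)hI$. It follows that $A\succeq hI$ and $\|F\|\le\|F_-\|+\|F_+\|\le th$. Hence $B-A\preceq F\preceq tA$.

Apply Lemma 3 with $k=d+1$, taking $\eta$ small enough that $\mathbf 1$ is the leading eigenvector in both cases. The resulting instance has the gap and the principal angles found in Step 3. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

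**Theorem 3.** Theorem 2(a) and Lemma 4 give $\sum_i\sigma_i\le\nu\beta(\tau)$. Theorem 1 then gives the stated inequality.

For sharpness, take the extremal matrix of Lemma 4 on $[0,L]$ with $L=\ell(\tau)$. Move its nodes slightly into $(0,L)$ and divide it by its norm. The trace remains arbitrarily close to $\nu\operatorname{cap}(L)$. Theorem 2(b) realizes its spectrum, and Theorem 1 shows that no smaller constant works.

For (iii), repeat this argument with $L=\ell(\tau)-\ell(1+t)$ and use $\operatorname{cap}(L)\ge L/\pi$. The claim is trivial if $L\le0$.

Parts (i) and (ii) follow from Lemma 5, because $\operatorname{sech}\ell=\sqrt{1-1/\tau}$. In particular, $\cosh\ell\le2+\sqrt5$ is equivalent to $\tau\ge(2+\sqrt5)/4$. ∎

**Corollary 1.** The upper bound is immediate from Theorem 3. For the lower bound, place $\lceil\ell/4\rceil$ nodes in $(0,\ell)$ at spacing $4$. The matrix $[\operatorname{sech}(\xi_i-\xi_j)]$ has unit diagonal and off-diagonal row sums at most $4/(e^4-1)<0.08$. After division by its norm, all its eigenvalues exceed $0.92/1.08>4/5$.

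The direct sum of $\nu$ copies is a sech matrix of order $\nu$. Realize it by Theorem 2(b), and use the OOD sets of Appendix B.1 with $\alpha=\sqrt2$. In the construction of Lemma 3, the vectors $e_s$ do not depend on $\eta$. The profiles are therefore $T\gamma_s=\mathbf 1/N+O(\eta)$, which are positive for small $\eta$. By (4), the residuals are orthogonal, $\Omega\le1$, and every gain is at least $\sigma_s/4>1/5$. ∎

### B.4 Proof of Theorem 4

Put $S={\rm diag}(\sigma_i)$, $E={\rm diag}((-1)^i)$ and $C=[1/(\sigma_i+\sigma_j)]$. We have $C\succeq0$, since it is the Gram matrix of the functions $e^{-\sigma_is}$ in $L^2(0,\infty)$. The condition in the theorem reads $ECE\prec\kappa C$.

**Step 1: necessity.** The gap is at least some finite $\tau'>\tau$. Put $\kappa'=\kappa(\tau')<\kappa$. Step 1 of Appendix B.2 and Lemma 2 give $H$ and $w$ with $I\preceq H\preceq\kappa'I$ and $SH+HS=ww^\top$.

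Thus $H={\rm diag}(w)\,C\,{\rm diag}(w)$. Since $H\succ0$, every $w_i$ is nonzero and $C\succ0$. Now $EHE\preceq\kappa'I\preceq\kappa'H$. Cancelling the diagonal factors gives $ECE\preceq\kappa'C\prec\kappa C$.

**Step 2: sufficiency.** The condition implies $C\succ0$, so the $\sigma_i$ are distinct. Cauchy's inversion formula states that

$$
(C^{-1})_{ij}=\frac{g_ig_j}{\sigma_i+\sigma_j},\qquad g_i=2\sigma_i\prod_{j\ne i}\frac{\sigma_i+\sigma_j}{\sigma_i-\sigma_j}.
$$

The signs of the $g_i$ alternate, so $EC^{-1}E$ has positive entries. Let $y>0$ be a Perron vector of $EC^{-1}EC$, with eigenvalue $\rho$. Then $Cy=\rho\,ECEy$. Conjugating the hypothesis by $E$ gives $C\prec\kappa ECE$, and hence $\rho<\kappa$.

Put $z=Cy$, $Y={\rm diag}(\sqrt{y_i/z_i})$, $H_0=YCY$ and $v=Y^{-1}y=Yz$. Direct substitution gives

$$
H_0v=v,\qquad EH_0^{-1}E\,v=\rho v.
$$

Both matrices have positive entries and $v>0$. Perron's theorem gives $\|H_0\|=1$ and $\|H_0^{-1}\|=\rho<\kappa$.

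Some positive multiple $H$ of $H_0$ therefore has its spectrum in $(1,\kappa)$, and $SH+HS$ is positive semidefinite of rank one. By (7) below, $S$ is orthogonally similar to a sech matrix of order one with nodes in $(0,\ell)$. Theorem 2(b) completes the proof. ∎

## C. Necessary Lemmas

### C.1 Proof of Lemma 1

In either case, $D=\delta I$ for a scalar $\delta$. The weights (1) are linear in the profile of $x$, so $A_{\rm OI}={\rm diag}(b)\Gamma A$ and $D_{\rm ood}=\delta\,{\rm diag}(b)$. Therefore

$$
Z_{\rm ood}=\delta^{-1/2}\Gamma\tilde AV_k\Sigma_k^{-1/2}=\Gamma Z.
$$

The column space of $Z_{\rm all}$ is $\{(f,\Gamma f):f\in{\rm ran}\,P\}$, which contains the all-ones vector. The two columns of $\mathbf y$ sum to that vector, so they have opposite least-squares errors. Thus

$$
\overline R=\frac4{N+M}\min_{f\in{\rm ran}P}\big(\|f\|^2+\|\mathbf 1-\Gamma f\|^2\big).
$$

With $a=\mathbf 1-\Gamma f$, the normal equation is $f=P\Gamma^\top a$. Writing $G=I+\Gamma P\Gamma^\top$, we obtain

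$$
a=G^{-1}\mathbf 1,\qquad\overline R=\frac{4}{N+M}\mathbf 1^\top a. \tag{6}
$$

Use subscripts $u,l$ for the two cases. Since $\Delta\mathbf 1=0$,

$$
\tfrac{N+M}4\,(r^\top\Delta r-\mathcal G)=a_u^\top(G_l-G_u)a_u-\mathbf 1^\top(a_u-a_l)=(a_u-a_l)^\top G_l(a_u-a_l)\ge0.
$$

Finally, the choice $f=\mathbf 1/2$ shows that $\overline R^{(u)}\le1$. Hence

$$
\|r\|^2\le\tfrac4{N+M}\|\Gamma\|^2\|a_u\|^2\le\|\Gamma\|^2\,\overline R^{(u)}\le\|\Gamma\|^2. \qquad ∎
$$

### C.2 Symmetrization

**Lemma 2.** *Let $I\preceq H_1,H_2\preceq\kappa I$, and let $X\ne0$ satisfy ${\rm rank}(H_1X+XH_2)\le\nu$. Let $S$ be the diagonal matrix of nonzero singular values of $X$. Then there is a symmetric $H$ with*

$$
I\preceq H\preceq\kappa I,\qquad SH+HS\succeq0,\qquad{\rm rank}(SH+HS)\le\nu.
$$

*Consequently, $S$ is orthogonally similar to a sech matrix of order $\nu$ with nodes in $[0,\frac12\log\kappa]$.*

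*Proof.* We first relax the conclusion to a bound on $n_+$, and then show that a matrix of maximal trace satisfies the full conclusion. Define

$$
\mathcal H=\{H=H^\top:\ I\preceq H\preceq\kappa I,\ \ n_+(SH+HS)\le\nu\}.
$$

This set is compact, by continuity of eigenvalues.

**Step 1: $\mathcal H$ is nonempty.** Let $X=O_1SO_2^\top$ be a thin singular value decomposition, and put $H_i'=O_i^\top H_iO_i$. The matrix

$$
R=H_1'S+SH_2'=O_1^\top(H_1X+XH_2)O_2
$$

has rank at most $\nu$. The matrix $H=(H_1'+H_2')/2$ lies between $I$ and $\kappa I$, and $SH+HS=(R+R^\top)/2$. This quadratic form vanishes on $\ker R$, which has codimension at most $\nu$. Hence $H\in\mathcal H$.

**Step 2: a maximizer of the trace works.** Choose $H\in\mathcal H$ of maximal trace. Put $G=SH+HS$ and $\mathcal K=\ker(\kappa I-H)$. For nonzero $z\in\mathcal K$ we have $z^\top Gz=2\kappa\,z^\top Sz>0$. Therefore

$$
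\dim\mathcal K\le n_+(G)\le{\rm rank}\,G.
$$

Suppose that ${\rm rank}\,G>\dim\mathcal K$. Then the space $(S+I)^{-1}{\rm ran}\,G$ contains a nonzero $v\perp\mathcal K$. Write $(S+I)v=Gy$ and put $H_\varepsilon=H+\varepsilon vv^\top$. Since $v\perp\mathcal K$, we have $I\preceq H_\varepsilon\preceq\kappa I$ for small $\varepsilon>0$. Using $Sv=Gy-v$,

$$
\begin{aligned}
SH_\varepsilon+H_\varepsilon S&=G+\varepsilon(Gyv^\top+vy^\top G)-2\varepsilon vv^\top\\
&=(I+\varepsilon yv^\top)^\top G\,(I+\varepsilon yv^\top)-(2\varepsilon+\varepsilon^2y^\top Gy)\,vv^\top .
\end{aligned}
$$

For small $\varepsilon$, this is a matrix congruent to $G$ minus a positive semidefinite matrix. It therefore has at most $\nu$ positive eigenvalues. So $H_\varepsilon\in\mathcal H$ has larger trace than $H$, a contradiction.

It follows that ${\rm rank}\,G=n_+(G)\le\nu$, which proves the first claim.

**Step 3: the sech form.** Work in an orthonormal eigenbasis of $H$, with eigenvalues $h_i=e^{2\xi_i}$. In this basis, $G_{ij}=\langle w_i,w_j\rangle$ for some $w_i\in\mathbb R^\nu$. The entries of $S$ in the same basis are

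$$
\frac{\langle w_i,w_j\rangle}{h_i+h_j}=\frac{\langle u_i,u_j\rangle}{\cosh(\xi_i-\xi_j)},\qquad u_i=\frac{w_i}{\sqrt{2h_i}}. \tag{7}
$$

This proves the second claim. ∎

### C.3 Realization by an Augmentation Graph

**Lemma 3.** *Let $A,B$ be $p\times p$ matrices with $0\prec A\preceq B\preceq(1+t)A$ and ${\rm rank}(B-A)\le c-1$. There are $N$ and an $N\times p$ matrix $W$, with orthonormal columns orthogonal to $\mathbf 1$, such that the following holds. For every sufficiently small $\eta>0$, some augmentation graph with $c$ balanced classes, equal degrees and label weight $t$ satisfies*

$$
\tilde A^{(u)}=J+\eta^2WAW^\top,\qquad(1+t)\tilde A^{(l)}=(1+t)J+\eta^2WBW^\top.
$$

*Proof.* Write $B-A=QQ^\top$ with $Q\in\mathbb R^{p\times\nu}$. The matrix $Y_1=t^{-1/2}A^{-1/2}Q$ is a contraction. Put $Y_2=(I-Y_1^\top Y_1)^{1/2}$, so that $\binom{Y_1}{Y_2}$ has orthonormal columns.

Take $N\ge p+c$ divisible by $c$. Split $N$ equally likely natural samples into $c$ equal classes. Let the columns of $U\in\mathbb R^{N\times\nu}$ be an orthonormal basis of the vectors that are constant on classes and orthogonal to $\mathbf 1$.

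Since $p+\nu\le N-1$, there is an isometry $[W,W']:\mathbb R^{p+\nu}\to\mathbf 1^\perp$ with $WY_1+W'Y_2=U$. In particular, $W^\top U=Y_1$. Define

$$
T=J+\eta WA^{1/2}W^\top,\qquad\mathcal T(x|\bar x)=T_{\bar xx}.
$$

For small $\eta$, the matrix $T$ is symmetric, entrywise positive and doubly stochastic. So it defines an augmentation graph with equal degrees and $\tilde A^{(u)}=T^2$. This is the first identity.

The projector onto the span of the class indicators is $J+UU^\top$. Therefore

$$
\frac Nc\sum_iq_iq_i^\top=T(J+UU^\top)T=J+\frac{\eta^2}{t}WQQ^\top W^\top.
$$

Substituting into (3) gives the second identity. ∎

### C.4 Trace and Capacity

Define $\varphi_\xi(s)=\sqrt2\,e^\xi\exp(-e^{2\xi}s)$ in $L^2(0,\infty)$. Then $\langle\varphi_\xi,\varphi_{\xi'}\rangle=\operatorname{sech}(\xi-\xi')$. A sech matrix is thus the Gram matrix of the vectors $u_i\otimes\varphi_{\xi_i}$.

For a finite positive measure $\mu$ on $[0,L]$, put $\varphi_\mu=\int\varphi_\xi\,d\mu$. Its *potential* is $U_\mu(\xi)=\langle\varphi_\mu,\varphi_\xi\rangle$, and its *energy* is $\mathcal E(\mu)=\|\varphi_\mu\|^2$.

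**Lemma 4.** *Every sech matrix $K$ of order $\nu$ with nodes in $[0,L]$ satisfies $\operatorname{Tr}K\le\nu\operatorname{cap}(L)\|K\|$. Equality holds for some such $K$ with $\|K\|=1$.*

*Proof.* By compactness, some probability measure $\mu$ on $[0,L]$ attains the minimal energy $\mathcal E=1/\operatorname{cap}(L)$. Differentiating the energy of $(1-s)\mu+s\delta_\xi$ at $s=0$ gives $U_\mu\ge\mathcal E$ on $[0,L]$. Since $\int U_\mu\,d\mu=\mathcal E$, equality holds on the support of $\mu$.

Because $K$ is a Gram matrix, every $z$ satisfies $\sum_i\langle z,u_i\otimes\varphi_{\xi_i}\rangle^2\le\|K\|\|z\|^2$. Take $z=e_j\otimes\varphi_\mu$ and sum over the standard basis $e_1,\dots,e_\nu$. This gives

$$
\mathcal E^2\operatorname{Tr}K\le\sum_i\|u_i\|^2U_\mu(\xi_i)^2\le\nu\|K\|\,\mathcal E,
$$

which is the inequality.

For equality, note that $U_\mu$ is real analytic on $\mathbb R$ and tends to zero at infinity. It therefore equals $\mathcal E$ at only finitely many points of $[0,L]$. Hence $\mu=\sum_iw_i\delta_{\xi_i}$ is a finite sum with $w_i>0$.

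The matrix $[\mathcal E^{-1}\sqrt{w_iw_j}\operatorname{sech}(\xi_i-\xi_j)]$ has positive entries and fixes the positive vector $(\sqrt{w_i})$. Its norm is thus $1$, and its trace is $1/\mathcal E$. Take the direct sum of $\nu$ copies. ∎

**Lemma 5.** *For $L>0$, we have $L/\pi\le\operatorname{cap}(L)\le L/\pi+3/2$. If $\cosh L\le2+\sqrt5$, then $\operatorname{cap}(L)=2/(1+\operatorname{sech}L)$.*

*Proof.* Suppose that a positive measure $\omega$ has $U_\omega\ge1$ on $[0,L]$. For the minimizer $\mu$, Cauchy-Schwarz gives $1\le\langle\varphi_\mu,\varphi_\omega\rangle\le\sqrt{\mathcal E(\mu)\mathcal E(\omega)}$. Hence

$$
\operatorname{cap}(L)\le\mathcal E(\omega). \tag{8}
$$

**Step 1: lower bound.** Since $\int_{\mathbb R}\operatorname{sech}=\pi$, the uniform probability measure has energy at most $\pi/L$.

**Step 2: upper bound.** Take $\omega=\pi^{-1}d\xi+\frac12(\delta_0+\delta_L)$. Let $\vartheta(\xi)=\int_0^\xi\operatorname{sech}\in[0,\pi/2)$, so that $\cos\vartheta(\xi)=\operatorname{sech}\xi$. Then

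$$
U_\omega(\xi)=g(\vartheta(\xi))+g(\vartheta(L-\xi)),\qquad g(\vartheta)=\frac\vartheta\pi+\frac{\cos\vartheta}2 .
$$

The function $g$ is concave on $[0,\pi/2]$ and equals $1/2$ at both ends. So $U_\omega\ge1$. Also,

$$
\mathcal E(\omega)\le\frac L\pi+\frac{2\vartheta(L)}\pi+\frac{1+\cos\vartheta(L)}2\le\frac L\pi+\frac32,
$$

because $2\vartheta/\pi+\frac12\cos\vartheta$ increases to $1$ on $[0,\pi/2]$. Now apply (8).

**Step 3: closed form.** The measure $\mu_0=\frac12(\delta_0+\delta_L)$ has energy $\mathcal E_0=(1+\operatorname{sech}L)/2$. Put $h=\cosh(L/2)$ and $p=\cosh(\xi-L/2)\in[1,h]$. Then

$$
U_{\mu_0}(\xi)=\frac{h}{p+(h^2-1)/p},
$$

which equals $\mathcal E_0$ at $p=h$. The denominator is convex in $p$. Thus $U_{\mu_0}\ge\mathcal E_0$ on all of $[0,L]$ as soon as $h^2\le2h-1/h$.

This condition is $(h-1)(h^2-h-1)\le0$. It holds exactly when $h\le(1+\sqrt5)/2$, that is, when $\cosh L=2h^2-1\le2+\sqrt5$. Applying (8) to $\omega=\mu_0/\mathcal E_0$ gives $\operatorname{cap}(L)\le1/\mathcal E_0$. The reverse inequality holds by definition. ∎
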